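# Asymptotic topothesy of Hölder Gaussian random fields: exact minimax risk and adaptive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The asymptotic topothesy describes how the high frequencies of a rough Gaussian field are distributed over directions. Richard (2017) estimated it by penalized least squares, and bounded the error in a finite linear system while treating the Hölder index as known. We determine the minimax $L^2$ risk of the full nonparametric problem, for one realization observed on an $N^d$ grid, $d\ge2$, with an unknown Hölder index. We assume that the topothesy lies in a Sobolev ball of order $s>(d-1)/2$, and that the spectral density is homogeneous up to a remainder of relative order $|w|^{-\gamma}$. Let $\alpha=ds/(2s+d-1)$. If $\gamma>\alpha$, the risk is equivalent to $N^{-2\alpha}$ times an explicit Pinsker-type constant, which involves all aliased frequencies. If $\gamma\le\alpha$, it is of order $N^{-2\gamma}\log^2N$. One estimator, which uses neither $s$, $\gamma$ nor the radius of the ball, attains this constant and this rate. When the Hurst function is not constant and the asymptotic topothesy is only bounded and non-zero, a simpler estimator is still consistent.

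**Keywords** Hölder regularity · anisotropy · intrinsic random field · quadratic variations · minimax risk · adaptive estimation

## 1 Introduction

This paper is about the directional analysis of Gaussian random fields with continuous, non-differentiable realizations. Their roughness is measured by a Hölder index $H\in(0,1)$, which ignores orientations. A standard model with directional features is the anisotropic fractional Brownian field (AFBF) of Bonami and Estrade (2003). Its spectral density is
$$g_{\tau,\eta}(w)=\tau(\arg w)\,|w|^{-2\eta(\arg w)-d},\qquad \arg w=w/|w|,\tag{1}$$
where $\tau$ is the topothesy function and $\eta$ the Hurst function. Beyond this model, Richard (2017) attached to a spectral density $f$ its asymptotic topothesy
$$\tau^*(\theta)=\lim_{r\to\infty}r^{2H+d}f(r\theta),$$
and used it to describe image textures.

To estimate $\tau^*$, Richard (2017) started from the multi-oriented quadratic variations of Richard (2016) and inverted a convolution by penalized least squares. His Theorem 2 and Corollary 1 bound the bias, variance and mean square error of the solution. They concern a finite linear system, neglect the error made on $H$, and take the input estimates to be unbiased. They give no convergence rate in the image size, and no comparison with other estimators.

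Related works have other targets. Biermé and Richard (2008) estimate the Hurst function in given directions. Escande and Richard (2024) fit both functions of an AFBF to its semi-variogram. For finitely many parameters, an efficiency theory is available: see Brouste and Fukasawa (2018) in dimension one, Simas and Wallin (2026) for the scale and exponent of a spectral tail, and Castruccio (2026) for tail expansions whose coefficients may depend on the direction. These last three works show that an unknown exponent costs a logarithm in the estimation of the scale. To our knowledge, even the minimax rate was unknown when the topothesy is an unknown function.

We obtain this rate for topothesies of Sobolev regularity $s>(d-1)/2$, when the leading term of the spectral density has a constant Hurst function (Theorem 1). If the remainder decays fast enough, we also obtain the exact constant. The result accounts for every source of error: truncation, aliasing, edge effects, the remainder and the estimation of $H$. It is achieved by a new estimator, which chooses its amount of regularization from the data. For general Hurst functions, we prove consistency (Proposition 1).

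Several tools are borrowed. Exact constants on ellipsoids go back to Pinsker (1980). They were obtained for spectral densities of time series by Efromovich and Pinsker (1981), for heteroscedastic regression by Efromovich and Pinsker (1996), and on the sphere by Klemelä (1999). We use the penalized blockwise Stein rule of Cavalier and Tsybakov (2001), the van Trees method as presented by Gill and Levit (1995), and Le Cam's device of discretizing a preliminary estimate. The difficulty specific to our problem is that sampling mixes directions: each observed frequency carries values of $\tau$ at infinitely many points of the sphere. We show that the resulting information operator acts, on average over harmonics of high degree, as an explicit multiplication operator (Lemma 3).

## 2 Theoretical Framework

Let $d\ge2$ and $d_1=d-1$. The unit sphere $\mathbb S$ of $\mathbb R^d$ carries its uniform probability $\sigma$. The torus $\mathbb T=[-\pi,\pi)^d$ carries the normalized Lebesgue measure, and integrals with respect to it are written $\int_{\mathbb T}$. On both, $L^2$ is the space of real even square-integrable functions, with norm $\|\cdot\|$.

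Let $(Y_j)$ be an orthonormal basis of $L^2(\mathbb S)$ made of spherical harmonics, of even degrees $\ell_j$. Let $D_\ell\asymp(1+\ell)^{d-2}$ be the number of those of even degree $\ell$. We recall that
$$\sum_{\ell_j=\ell}Y_j(x)Y_j(y)=D_\ell P_\ell(\langle x,y\rangle),\qquad \#\{j:\ell_j\le L\}\sim \frac{L^{d_1}}{d_1!},\tag{2}$$
where $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$, and $|P_\ell|\le1$ on $[-1,1]$. Sobolev norms are defined by $\|\psi\|_s^2=\sum_j(1+\ell_j)^{2s}\langle\psi,Y_j\rangle^2$.

### 2.1 Intrinsic Random Fields

Fix an integer $M\ge0$. Let $Z$ be a Gaussian intrinsic random field of order $M$ ($M$-IRF) with spectral density $f$ (Matheron, 1973). This means that, whenever $\sum_i\lambda_i\delta_{x_i}$ annihilates polynomials of degree at most $M$, the variable $\sum_i\lambda_iZ(x_i)$ is centred, with variance
$$\frac1{(2\pi)^d}\int_{\mathbb R^d}\Big|\sum_i\lambda_ie^{i\langle x_i,w\rangle}\Big|^2f(w)\,dw.\tag{3}$$
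Thus $Z$ may contain a polynomial trend of degree $M$. We observe $Z^N[m]=Z(m/N)$ for $m\in\{1,\dots,N\}^d$.

### 2.2 Asymptotic Topothesy

Fix $s>d_1/2$, $0<H_-<H_+<1$, $0<a<\sqrt Q$, $0<\gamma\le d$, $A\ge1$ and $C_0>0$.

**Definition 1** Let $\mathcal T$ be the set of pairs $(H,\tau)$ such that
$$H\in[H_-,H_+],\qquad\tau\ge0,\qquad\int\tau\,d\sigma\ge a,\qquad\|\tau\|_s^2\le Q.$$
Let $\mathcal F$ be the class of Gaussian $M$-IRFs whose spectral density satisfies, for some $(H,\tau)\in\mathcal T$,
$$|f(w)-g_{\tau,H}(w)|\le C_0|w|^{-2H-d-\gamma}\quad(|w|>A),\qquad\int_{|w|\le A}|w|^{2M+2}|f-g_{\tau,H}|\,dw\le C_0.\tag{4}$$

For such a field, $H$ is the Hölder index and $\tau^*=\tau$. The first part of (4) is a two-sided form of Condition (6) of Richard (2017), with a constant Hurst function. Faster remainders are covered by $\gamma=d$. The range $s>d_1/2$ is the one in which Sobolev balls consist of bounded functions. The topothesy may vanish in some directions.

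### 2.3 Aliasing

For $h\in(0,1)$, define
$$\mathcal S_h\psi(\omega)=\sum_{k\in\mathbb Z^d}\psi(\arg(\omega+2\pi k))\,|\omega+2\pi k|^{-2h-d}.$$
If $f=g_{\tau,H}$, the sampled field has spectral density $N^{-2H}\mathcal S_H\tau$. Let $|\mathbb S|$ be the area of the sphere and $c_d=|\mathbb S|/(2(2\pi)^d)$. We set
$$J(\theta)=c_d\int_0^\infty\frac{r^{-4H-d-1}}{\big(\mathcal S_H\tau(r\theta)\big)^2}\,dr\in(0,\infty],\qquad v(H,\tau)=\int_{\mathbb S}\frac{d\sigma}{J}.\tag{5}$$
The function $J$ will play the role of a Fisher information per pixel in the direction $\theta$. It collects contributions from the whole ray, including those beyond the Nyquist frequency.

## 3 Estimation Method

Throughout, $N$ is large, and
$$\kappa=1/\log\log N,\qquad B=N/\log N,\qquad R=\lceil\log N\rceil.$$

### 3.1 Quadratic Variations

Let $p$ be the smallest integer with $2p\ge\max(M,d)+1$, and let $q(\omega)=\big(\sum_i4\sin^2(\omega_i/2)\big)^p$. For $i=1,2$, let $V_i$ be the result of applying to $Z^N$ the filter with transfer function $q(i\omega)$. This is a $p$-th power of the discrete Laplacian of step $i$, and it annihilates polynomials of degree $M$. Both $V_i$ are available on $\mathcal E=\{2p+1,\dots,N-2p\}^d$, a cube of side $n=N-4p$.

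Let $W_i=n^{-d}\sum_{m\in\mathcal E}V_i[m]^2$. Following Istas and Lang (1997), we estimate $H$ from a ratio: $\hat H$ is a point of $(0,1)\cap N^{-d}\mathbb Z$ closest to $\frac12\log_2(W_2/W_1)$.

For $h\in(0,1)$, put $X=N^hV_1$ and $\mathcal E_z=\{m\in\mathcal E:m+z\in\mathcal E\}$. Define
$$c_h(z)=\frac1{|\mathcal E_z|}\sum_{m\in\mathcal E_z}X[m]X[m+z],\qquad \hat G_h(\omega)=\sum_z\chi(z/B)\,c_h(z)e^{-i\langle z,\omega\rangle},$$
where $\chi(x)=\min(1,(2-2|x|_\infty)_+)$. We also need a smoother pilot estimate,
$$\hat U(\omega)=\sum_z\prod_i\big(1-|z_i|/R\big)_+\,\bar c(z)\,e^{-i\langle z,\omega\rangle},\tag{6}$$
where $\bar c(z)$ is $c_{\hat H}(z)$ rounded down to a multiple of $1/N$.

### 3.2 Inverse Problem

Let $\mathcal A_h=q^2\mathcal S_h$. Both $\hat G_{\hat H}$ and $\hat U$ estimate $G=\mathcal A_H\tau$. The convolution inverted by Richard (2017) is a compact operator. In contrast, $\mathcal A_h$ is stably invertible on its range.

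**Lemma 1** *Fix $\beta\in(0,1)$ with $\beta<s-d_1/2$. The following bounds hold uniformly for $h,h'$ in a compact subset of $(0,1)$.*

*(a) $c\|\psi\|\le\|\mathcal A_h\psi\|\le C\|\psi\|$ and $\|\mathcal A_h\psi\|_\infty\le C\|\psi\|_\infty$.*

*(b) $\mathcal A_h-\mathcal A_{h'}$ has norm at most $C|h-h'|$, both from $L^2$ to $L^2$ and from $L^\infty$ to $L^\infty$.*

*(c) The $\beta$-Hölder norm of $\mathcal A_h\psi$ and its Sobolev norm of order $\min(s,d)$ on $\mathbb T$ are at most $C\|\psi\|_s$.*

Given $h$ and a real even trigonometric polynomial $U$, let $\Psi=1/(U^2+\kappa^2)$. The weighted least squares criterion $\int_{\mathbb T}\Psi(\hat G_h-\mathcal A_h\psi)^2$ is minimized over $\psi\in L^2(\mathbb S)$ by
$$y=\mathcal L\hat G_h,\qquad\mathcal L=(\mathcal A_h^*\Psi\mathcal A_h)^{-1}\mathcal A_h^*\Psi.\tag{7}$$
Each coefficient of $y$ is a quadratic form, $\langle y,Y_j\rangle=X^T\Gamma_jX$, where the symmetric matrix $\Gamma_j$ is determined by $(h,U)$.

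### 3.3 Choice of the Shrinkage

Let $e_0=0$, $e_1=\lceil\log^{2d+6}N\rceil$ and $e_{b+1}=\lceil(1+\kappa)e_b\rceil$. For each $b$ such that $e_b\le N$, form the block $\mathcal J_b=\{j:e_b\le\ell_j<e_{b+1}\}$. A subscript $b$ on a function denotes its projection on the harmonics of this block.

Write $\mathsf T(U)=\big(\int_{\mathbb T}Ue^{i\langle m-m',\omega\rangle}\big)_{m,m'\in\mathcal E}$ for the Toeplitz matrix of $U$, and set
$$u_b=\frac{|\mathcal J_b|}{N^d},\qquad t_b=2\sum_{j\in\mathcal J_b}\operatorname{tr}\big((\mathsf T(U)\Gamma_j)^2\big)+2\kappa u_b.$$
The threshold $t_b$ is a plug-in variance with a small margin. Taking $(h,U)=(\hat H,\hat U)$, we define
$$\tilde\tau=\sum_b\Big(1-\frac{t_b}{\|y_b\|^2}\Big)_+y_b,\qquad\hat\tau=\min\big(N,\max(0,\tilde\tau)\big),\tag{8}$$
where a term with $y_b=0$ is zero. Apart from the image, this estimator uses only $M$.

### 3.4 Minimax Risk

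Let $\mathcal M_N=\inf\sup_{\mathcal F}\mathbb E\|\tau^\circ-\tau\|^2$, where the infimum is over all estimators $\tau^\circ$ based on $Z^N$. Put
$$\alpha=\frac{ds}{2s+d_1},\qquad k_s=\frac{d_1s}{d_1!\,(d_1+s)(d_1+2s)},\qquad \mathcal P(Q,v)=\Big(1+\frac{2s}{d_1}\Big)Q^{\frac{d_1}{2s+d_1}}(k_sv)^{\frac{2s}{2s+d_1}}.$$

**Theorem 1** *Let $d\ge2$, $s>(d-1)/2$, and let $\mathcal F$ be the class of Definition 1.*

*(i) If $\gamma>\alpha$, then*
$$\lim_{N\to\infty}N^{2\alpha}\mathcal M_N=\lim_{N\to\infty}N^{2\alpha}\sup_{\mathcal F}\mathbb E\|\hat\tau-\tau\|^2=\sup_{(H,\tau)\in\mathcal T}\mathcal P\big(Q-\|\tau\|_s^2,\;v(H,\tau)\big)\in(0,\infty).$$

*(ii) If $\gamma\le\alpha$, there are constants $c,C>0$ such that, for large $N$,*
$$cN^{-2\gamma}\log^2N\le\mathcal M_N\le\sup_{\mathcal F}\mathbb E\|\hat\tau-\tau\|^2\le CN^{-2\gamma}\log^2N.$$

Since $\alpha<d/2$, case (i) applies as soon as $\gamma\ge d/2$. For images, the risk is then of order $N^{-4s/(2s+1)}$.

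The lower bound in (i) is proved using AFBFs with a known constant Hurst function. Hence the unknown index, the trend and the remainder cost nothing to first order in this case. Both lower bounds remain valid if $f-g_{\tau,H}$ is required to be non-negative for $|w|>A$, as in Richard (2017).

The next result requires no smoothness of the topothesy and allows a variable Hurst function.

**Proposition 1** *Let $\tau\ge0$ be bounded and let $\eta$ take values in $(0,1)$, both being even and measurable. Assume that $H=\operatorname{ess\,inf}_{\{\tau>0\}}\eta$ is positive and that $\tau^*=\tau\mathbf 1_{\{\eta=H\}}$ is not almost everywhere zero. Let $Z$ be a Gaussian $M$-IRF such that $|f-g_{\tau,\eta}|\le C_0|w|^{-2H-d-\gamma}$ for $|w|>A$ and $\int_{|w|\le A}|w|^{2M+2}f<\infty$. Then*
$$\big\|(\mathcal A_{\hat H}^*\mathcal A_{\hat H})^{-1}\mathcal A_{\hat H}^*\hat U-\tau^*\big\|\to0\quad\text{in probability.}$$

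## 4 Discussion

For $\gamma>\alpha$, the topothesy is estimated at the rate of a direct regression problem on the sphere with $N^d$ observations. The smoothing effect of the kernel that links $\tau$ to directional quadratic variations therefore does not slow down the optimal rate. Sampling enters through the noise level (5).

For $\gamma\le\alpha$, the obstruction is different. Two fields whose topothesies are at distance of order $N^{-\gamma}\log N$ can produce images with exactly the same law.

Our rates do not cover $s\le(d-1)/2$ or non-constant Hurst functions, for which we only prove consistency. The tuning sequences were chosen to simplify the proofs, and we have made no numerical study. Practical image sizes would call for smaller blocks.

## A Proofs

Constants $c,C$ may change from line to line. In upper bounds, they are uniform over $\mathcal F$. We use repeatedly that $\kappa^{-k}(\log N)^{-c}\to0$ for all $k,c>0$.

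### A.1 Preliminary Results

*Proof (Lemma 1)* Let $0\le\phi(w)\le C(1+|w|)^{-d-c}$. The periodization of $\phi$ is bounded. By the Cauchy–Schwarz inequality and polar coordinates,
$$\int_{\mathbb T}\Big(\sum_k\phi(\omega+2\pi k)\,|\psi(\arg(\omega+2\pi k))|\Big)^2\le C\int_{\mathbb R^d}\phi(w)\psi(\arg w)^2dw\le C\|\psi\|^2.\tag{9}$$
Since $q(w)\le|w|^{2p}$ and $4p\ge2d+2$, this applies to $\phi_h=q^2|w|^{-2h-d}$ and to $|\partial_h\phi_h|$. This proves (b) and the upper bounds in (a).

For the lower bound, consider the annulus $\rho\le|\omega|\le2\rho$, with $\rho<1$. There, the term $k=0$ of $\mathcal S_h\psi$ has norm at least $c\rho^{-2h-d/2}\|\psi\|$. By (9), the sum of the other terms has norm at most $C\|\psi\|$. It suffices to fix $\rho$ small, since $q$ is bounded below on the annulus.

For (c), the Sobolev embedding bounds the $\beta$-Hölder norm of $\psi$ by $C\|\psi\|_s$. The $\beta$-Hölder norm of $\phi_h\cdot\psi\circ\arg$ on the unit ball centred at $w$ is then at most $C(1+|w|)^{-2h-d}\|\psi\|_s$, and these bounds can be summed over the lattice.

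Finally, for smooth $\psi$, the derivatives of $\phi_h\cdot\psi\circ\arg$ of order at most $d$ are bounded by $C(1+|w|)^{-2h-d}\sum_{i\le d}|\nabla^i\psi|(\arg w)$. By (9), $\mathcal A_h$ is bounded between the Sobolev spaces of order $d$. Interpolation with (a) gives all lower orders. ∎

Call $(h,U)$ *admissible* if $h\in(0,1)\cap N^{-d}\mathbb Z$, $U$ is an even polynomial of the form (6) with $\bar c(z)\in N^{-1}\mathbb Z$, and
$$|h-H|\le C_1(N^{-\gamma}+N^{-d/2}\log N),\qquad\|U-G\|_\infty\le C_1(\log N)^{-\beta},$$
where $C_1$ is a large constant. The set of admissible pairs is deterministic, and its cardinality is at most $\exp(C\log^{d+1}N)$.

**Lemma 2** *The covariance matrix of $N^HV_1$ is $\mathsf T(G)+E$, with $\|E\|_{\rm op}\le CN^{-\gamma}$. The pair $(\hat H,\hat U)$ is admissible with probability at least $1-\exp(-c\log^2N)$.*

*Proof* For $x\in\mathbb R^{\mathcal E}$, let $\hat x(\omega)=\sum_mx_me^{i\langle m,\omega\rangle}$. By (3),
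$$x^TEx=\frac{N^{2H}}{(2\pi)^d}\int|\hat x(w/N)|^2q(w/N)^2(f-g_{\tau,H})(w)\,dw.$$
Since $|\hat x|^2\le N^d|x|^2$, the region $|w|\le A$ contributes at most $CN^{2H+d-4p}|x|^2\le CN^{-d}|x|^2$ in absolute value. The rest is bounded by
$$CN^{-\gamma}\int_{\mathbb R^d}|\hat x|^2q^2|\omega|^{-2H-d-\gamma}d\omega\le CN^{-\gamma}|x|^2,$$
because $q^2|\omega|^{-2H-d-\gamma}$ has a bounded periodization. This proves the first claim.

The same computation, for a single site and with $N/i$ in place of $N$, gives
$$\mathbb EW_i=(i/N)^{2H}\Big(\int_{\mathbb T}G+O(N^{-\gamma})\Big),\qquad\text{where }\int_{\mathbb T}G\ge ca.$$
As $q(2\omega)\le4^pq(\omega)$, the covariance of $N^HV_2$ also has a bounded operator norm.

The variables $N^{2H}W_i$ and $c_H(z)$, $|z|_\infty<R$, are thus quadratic forms in at most $N^d$ standard Gaussian variables, with matrices of operator norm $O(N^{-d})$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), each is within $N^{-d/2}\log N$ of its mean, except with probability $2\exp(-c\log^2N)$. The bound on $\hat H$ follows.

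Since $c_{\hat H}=N^{2(\hat H-H)}c_H$, the pilot $\hat U$ is then uniformly within $O(N^{-c})$ of the Fejér mean of order $R$ of $G$. By Lemma 1(c), this mean is uniformly within $CR^{-\beta}$ of $G$. ∎

**Lemma 3** *Let $\Omega$ be an even periodic Borel function with $0\le\Omega\le C(\mathcal S_H1)^{-2}$. Define an operator $I_\Omega$ on $L^2(\mathbb S)$ and a function $J_\Omega$ by*
$$\langle\psi,I_\Omega\psi'\rangle=\frac12\int_{\mathbb T}\Omega\,\mathcal S_H\psi\,\mathcal S_H\psi',\qquad J_\Omega(\theta)=c_d\int_0^\infty r^{-4H-d-1}\Omega(r\theta)\,dr.$$
*Both are bounded. Identify $J_\Omega$ with a multiplication operator and set $K=I_\Omega-J_\Omega$. For every bounded even Borel function $\varrho$, as $\ell\to\infty$,*
$$\sum_{\ell_j=\ell}\|K(\varrho Y_j)\|^2=o(D_\ell).\tag{10}$$
*If moreover $I_\Omega\ge c$ and $J_\Omega\ge c$ for some $c>0$, then*
$$\sum_{\ell_j=\ell}\langle Y_j,I_\Omega^{-1}Y_j\rangle=D_\ell\Big(\int J_\Omega^{-1}d\sigma+o(1)\Big).\tag{11}$$

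*Proof* We have $\mathcal S_H1(w)\ge c\max(1,|w|^{-2H-d})$. Hence
$$\sup_\theta\int_0^\infty r^{-2H-1}\Omega(r\theta)\,\mathcal S_H1(r\theta)\,dr<\infty.\tag{12}$$
This bounds $J_\Omega$. It also bounds $I_\Omega$, because $(\mathcal S_H\psi)^2\le\mathcal S_H1\cdot\mathcal S_H(\psi^2)$.

Unfolding one of the two periodizations gives
$$I_\Omega\psi(\theta)=c_d\int_0^\infty r^{-2H-1}\Omega(r\theta)\,\mathcal S_H\psi(r\theta)\,dr.$$
The term $k=0$ of $\mathcal S_H\psi$ yields $J_\Omega\psi$. Thus $K\psi(\theta)=\int\psi\,d\nu_\theta$, where $\nu_\theta$ is the sum, over $k\neq0$, of the images of the measures
$$c_d\,r^{-2H-1}\Omega(r\theta)|r\theta+2\pi k|^{-2H-d}dr$$
under the maps $r\mapsto\arg(r\theta+2\pi k)$. By (12), the masses of the $\nu_\theta$ are uniformly bounded.

Almost every $\theta$ is parallel to no non-zero lattice vector. For such $\theta$, each of these maps is a diffeomorphism onto an arc of a great circle. So $\nu_\theta$ has no atoms, and it is absolutely continuous if $d=2$. By (2),
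$$\frac1{D_\ell}\sum_{\ell_j=\ell}K(\varrho Y_j)(\theta)^2=\iint P_\ell(\langle x,y\rangle)\varrho(x)\varrho(y)\,d\nu_\theta(x)\,d\nu_\theta(y).$$
If $d\ge3$, then $P_\ell\to0$ on $(-1,1)$ (Szegő, 1975, Theorem 8.21.8), and the set $\{x=\pm y\}$ is $\nu_\theta\otimes\nu_\theta$-null. The right-hand side therefore tends to zero. If $d=2$, then $P_\ell(\cos t)=\cos\ell t$, and the Riemann–Lebesgue lemma gives the same conclusion. Dominated convergence in $\theta$ proves (10).

For (11), write $I_\Omega^{-1}=J_\Omega^{-1}-I_\Omega^{-1}KJ_\Omega^{-1}$. Apply (2) to the first term. Apply the Cauchy–Schwarz inequality and (10), with $\varrho=1/J_\Omega$, to the second. ∎

For a fixed admissible pair, let $\bar y=\mathbb Ey$, $\xi=y-\bar y$ and $I=\frac12\mathcal A_h^*\Psi\mathcal A_h$. Put
$$\delta_N=N^{-\gamma}\log N+N^{-d/2}\log^2N+\kappa^{-1}B^{-\min(s,d)}.$$

**Lemma 4** *For large $N$, every admissible pair satisfies $\|\bar y-\tau\|\le C\delta_N$ and*
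$$t_b\le N^{-d}\sum_{j\in\mathcal J_b}\langle Y_j,I^{-1}Y_j\rangle+3\kappa u_b\le Cu_b.\tag{13}$$
*With probability at least $1-\exp(-\log^2N)$, simultaneously for all admissible pairs and all blocks,*
$$t_b-3\kappa u_b\le\|\xi_b\|^2\le t_b-\kappa u_b,\qquad|\langle\bar y_b,\xi_b\rangle|\le\kappa^2\|\bar y_b\|\sqrt{u_b}.\tag{14}$$

*Proof* We have $c\le\Psi\le\kappa^{-2}$. By Lemma 1(a), it follows that $I\ge c$ and $\|\mathcal L\|\le C/\kappa$. Also $\mathcal L\mathcal A_h$ is the identity. The covariance of $X$ is $\Sigma=N^{2(h-H)}(\mathsf T(G)+E)$.

*Bias.* Let $\chi_B$ be the Fourier multiplier $\chi(z/B)$. Then $\mathbb E\hat G_h=N^{2(h-H)}(\chi_BG+\Delta)$, where the Fourier coefficients of $\Delta$ are $\chi(z/B)$ times the averages of $E$ along its diagonals. Jensen's inequality gives
$$\|\Delta\|^2\le Cn^{-d}\|E\|_{\rm HS}^2\le CN^{-2\gamma}.$$
Lemma 1 gives $\|\chi_BG-G\|\le CB^{-\min(s,d)}$ and $\|G-\mathcal A_h\tau\|\le C|h-H|$. Therefore
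$$\|\bar y-\tau\|\le C|h-H|\log N+C\kappa^{-1}\big(|h-H|+B^{-\min(s,d)}+N^{-\gamma}\big)\le C\delta_N.$$

*Variance.* Let $\varphi_j=\mathcal L^*Y_j$, so that $\|\varphi_j\|\le C/\kappa$. Let $\mu$ be the Fourier multiplier $\chi(z/B)n^d/|\mathcal E_z|$. It is bounded by $1+C/\log N$, and it is $C/B$-Lipschitz in $z$. We have $\Gamma_j=n^{-d}\mathsf T(\mu\varphi_j)$, whence $\|\Gamma_j\|_{\rm HS}^2\le C\kappa^{-2}n^{-d}$.

The variance of $\langle y,Y_j\rangle$ is $2\operatorname{tr}((\Sigma\Gamma_j)^2)$, and $\|\Sigma-\mathsf T(U)\|_{\rm op}\le C(\log N)^{-\beta}$. Consequently,
$$\mathbb E\|\xi_b\|^2=t_b-2\kappa u_b+o(\kappa)u_b.\tag{15}$$

Next, $\operatorname{tr}((\mathsf T(U)\Gamma_j)^2)\le n^{-2d}\|\mathsf T(U)\mathsf T(\mu\varphi_j)\|^2_{\rm HS}$. Consider a row of $\mathsf T(U)\mathsf T(\mu\varphi_j)$ indexed by a site at distance at least $R$ from the complement of $\mathcal E$. It consists of distinct Fourier coefficients of $U\cdot\mu\varphi_j$, so its norm is at most $\|U\cdot\mu\varphi_j\|$. The other $O(Rn^{d-1})$ rows have norm at most $CR^d\|\varphi_j\|$. Since $\mu$ is Lipschitz,
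$$\|U\cdot\mu\varphi_j-\mu(U\varphi_j)\|\le CR^{d+1}B^{-1}\|\varphi_j\|.$$
Altogether,
$$2\operatorname{tr}\big((\mathsf T(U)\Gamma_j)^2\big)\le N^{-d}\big(2\|U\varphi_j\|^2+o(\kappa)\big).$$
As $U^2\le1/\Psi$, we have $2\|U\varphi_j\|^2\le2\int_{\mathbb T}\varphi_j^2/\Psi=\langle Y_j,I^{-1}Y_j\rangle$. This proves (13).

*Concentration.* Write $X=\Sigma^{1/2}g$ with $g$ standard Gaussian. Let $\Phi(g)$ be either $\|\xi_b\|$ or the inner product of $\xi_b$ with a fixed unit vector. We have $\hat G_h=n^{-d}\mu(|\hat X|^2)$. By Parseval's identity, the differential of $\hat G_h$ in the direction $x$ has norm at most $Cn^{-d}\|\hat X\|_\infty|x|$. Thus
$$|\nabla\Phi|\le C\kappa^{-1}n^{-d}\|\hat X\|_\infty.$$

By Bernstein's inequality for trigonometric polynomials, $\|\hat X\|_\infty$ is at most twice the maximum of $|\hat X|$ over a grid of $(Cn)^d$ points. Each value $\hat X(\omega)$ is Gaussian with variance at most $Cn^d$. So the $L^r(\mathbb P)$ norm of $\|\hat X\|_\infty$ is at most $C\sqrt{rn^d}$ for $r\ge\log N$.

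We now use the Maurey–Pisier inequality (Pisier, 1986): for locally Lipschitz $\Phi$ and $r\ge2$,
$$\|\Phi-\mathbb E\Phi\|_{L^r}\le C\sqrt r\,\big\||\nabla\Phi|\big\|_{L^r}.$$
Take $r=\log^{d+2}N$. Every block has at least $\log^{2d+5}N$ elements, so
$$\|\Phi-\mathbb E\Phi\|_{L^r}\le C\kappa^{-1}N^{-d/2}r\le C\kappa^{-1}(\log N)^{-1/2}\sqrt{u_b}.$$
By Markov's inequality, $|\Phi-\mathbb E\Phi|$ exceeds $e$ times this bound with probability at most $e^{-r}$. The same bound controls the standard deviation of $\|\xi_b\|$, and hence the difference between $\mathbb E\|\xi_b\|$ and $(\mathbb E\|\xi_b\|^2)^{1/2}$.

With (13) and (15), this gives (14) for one pair and one block. A union bound over at most $\exp(C\log^{d+1}N)$ cases concludes. ∎

**Lemma 5** *Let $y=x+\xi$ in a Euclidean space. Suppose that $u>0$, $t\le Cu$, $\kappa\le1/8$, and*
$$t-3\kappa u\le\|\xi\|^2\le t-\kappa u,\qquad|\langle x,\xi\rangle|\le\kappa^2\|x\|\sqrt u.$$
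*Then, with $C'$ depending only on $C$, for every $\lambda\in[0,1]$,*
$$\big\|(1-t/\|y\|^2)_+y-x\big\|^2\le(1-\lambda)^2\|x\|^2+\lambda^2t+C'\min(\|x\|^2,\kappa u).$$

*Proof* Let $\rho=\langle x,\xi\rangle$. If $\|x\|^2\le\kappa u/2$, then $\|y\|^2\le t$ and the loss is $\|x\|^2$.

Suppose that $\|x\|^2>\kappa u/2$. Then $|\rho|\le\kappa\|x\|^2$, and so $\|y\|^2\ge(1-2\kappa)\|x\|^2+\|\xi\|^2$. If $\|y\|^2\le t$, the loss is $\|x\|^2\le4\kappa u$. Otherwise, it equals
$$\frac{\|x\|^2\|\xi\|^2-\rho^2+(t-\|\xi\|^2-\rho)^2}{\|y\|^2}\le\frac{1}{1-2\kappa}\Big(\frac{\|x\|^2t}{\|x\|^2+t}+\frac{18\kappa^2u^2}{\|x\|^2}+2\kappa^4u\Big).$$
This is at most $\|x\|^2t/(\|x\|^2+t)+C''\kappa u$. The first term is the minimum over $\lambda$ of $(1-\lambda)^2\|x\|^2+\lambda^2t$. ∎

### A.2 Upper Bounds

We will use the following consequences of (2). With $\lambda(\ell)=(1-(\ell/L)^s)_+$, as $L\to\infty$,
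$$\sum_j\lambda(\ell_j)^2\sim\frac{2s}{d_1}k_sL^{d_1},\qquad\sum_j\lambda(\ell_j)\sim\Big(1+\frac{2s}{d_1}\Big)k_sL^{d_1},\qquad\sum_{\ell_j<L}\ell_j^s(L^s-\ell_j^s)\sim k_sL^{2s+d_1}.\tag{16}$$

*Proof (Theorem 1, upper bounds)* We work on the event where $(\hat H,\hat U)$ is admissible and (14) holds for all admissible pairs. Its complement contributes $O(N^2e^{-c\log^2N})$ to the risk, which is negligible. Also $\|\hat\tau-\tau\|\le\|\tilde\tau-\tau\|$ for large $N$.

Fix $x>0$ and let $L=xN^{\alpha/s}$. Since $s>1/2$, we have $\alpha<s$ and $L=o(N)$. Apply Lemma 5 in each block, with $\lambda_b=1$ if $e_b<\sqrt L$ and $\lambda_b=\lambda(e_b)$ otherwise.

Let $\tau_\ge$ be the part of $\tau$ of degree at least $\sqrt L$. The terms $(1-\lambda_b)^2\|\bar y_b\|^2$, together with the squared norm of the part of $\bar y$ beyond the last block, sum to at most $(L^{-s}\|\tau_\ge\|_s+C\delta_N)^2$.

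For the error terms of Lemma 5, split the blocks at $L'=\kappa^{-1/(2s+d_1)}L$. This gives
$$\sum_b\min(\|\bar y_b\|^2,\kappa u_b)\le C\kappa L'^{d_1}N^{-d}+2QL'^{-2s}+C\delta_N^2=o(N^{-2\alpha})+C\delta_N^2.$$
We obtain
$$\|\tilde\tau-\bar y\|^2\le\big(L^{-s}\|\tau_\ge\|_s+C\delta_N\big)^2+\sum_b\lambda_b^2t_b+o(N^{-2\alpha})+C\delta_N^2.\tag{17}$$
By (13) and the bound $\|\bar y-\tau\|\le C\delta_N$, the risk is $O(N^{-2\alpha}+\delta_N^2)$. As $\alpha<\min(s,d/2)$, this proves the upper bound in (ii).

Now let $\gamma>\alpha$, so that $\delta_N=o(N^{-\alpha})$. Take a sequence of fields in $\mathcal F$, with parameters $(H_N,\tau_N)$, that realizes the upper limit of the normalized maximal risk. The Sobolev ball is compact in $C(\mathbb S)$. Along a subsequence, we may therefore assume that $H_N\to H_0$ and $\tau_N\to\tau_0$ uniformly, with $(H_0,\tau_0)\in\mathcal T$. Each coefficient of $\tau_N$ converges, so
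$$\limsup\|(\tau_N)_\ge\|_s^2\le Q-\|\tau_0\|_s^2.$$

Fix $\varepsilon\in(0,1)$ and let $\Psi_\varepsilon=1/((\mathcal A_{H_0}\tau_0)^2+\varepsilon)$. Let $I_\varepsilon$ and $J_\varepsilon$ be given by Lemma 3 with $H=H_0$ and $\Omega=q^4\Psi_\varepsilon$. This weight is allowed because $q^2\mathcal S_{H_0}1$ is bounded. Both $I_\varepsilon=\frac12\mathcal A_{H_0}^*\Psi_\varepsilon\mathcal A_{H_0}$ and $J_\varepsilon$ are bounded below by a positive constant.

For large $N$, Lemma 1 shows that every admissible pair satisfies $\Psi\ge\Psi_\varepsilon$, and then $I\ge(1-\varepsilon)I_\varepsilon$. Let $v_\varepsilon=\int J_\varepsilon^{-1}d\sigma$. By (13), (11), (16), and because $e_{b+1}/e_b\to1$ uniformly in $b\ge1$,
$$\sum_b\lambda_b^2t_b\le\Big(\frac{v_\varepsilon}{1-\varepsilon}+o(1)\Big)\frac{2s}{d_1}k_sL^{d_1}N^{-d}.$$

As $\varepsilon\downarrow0$, the weight $q^4\Psi_\varepsilon$ increases to $(\mathcal S_{H_0}\tau_0)^{-2}$. Hence $v_\varepsilon\downarrow v(H_0,\tau_0)$. It follows from (17) that
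$$\limsup N^{2\alpha}\mathbb E\|\hat\tau-\tau_N\|^2\le(Q-\|\tau_0\|_s^2)\,x^{-2s}+\frac{2s}{d_1}k_s\,v(H_0,\tau_0)\,x^{d_1}.$$
The infimum over $x>0$ is $\mathcal P(Q-\|\tau_0\|_s^2,v(H_0,\tau_0))$.

The supremum in (i) is finite because $J\ge c$ uniformly on $\mathcal T$. It is positive, as one sees by taking $\tau\equiv a$. ∎

### A.3 Lower Bounds

*Proof (Theorem 1(i), lower bound)* By (5), adding a positive constant to $\tau$ does not decrease $v(H,\tau)$. It therefore suffices to prove that
$$\liminf N^{2\alpha}\mathcal M_N\ge\mathcal P(Q-\|\tau_0\|_s^2,v(H,\tau_0))$$
when $(H,\tau_0)\in\mathcal T$, $\min\tau_0>0$, $\int\tau_0\,d\sigma>a$ and $\|\tau_0\|_s^2<Q$. We use only AFBFs with density $g_{\tau,H}$ and $Z(0)=0$.

Let $F=\mathcal S_H\tau_0$. Lemma 3 applies with $\Omega=F^{-2}$ and gives $I_\Omega=J+K$. Here $J$ is the function (5), which is positive and continuous by dominated convergence.

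*Step 1: the Fisher information.* The covariance of $N^HZ^N$ is
$$\Sigma_\tau=\Big(\int_{\mathbb T}(e^{i\langle m,\omega\rangle}-1)(e^{-i\langle m',\omega\rangle}-1)\,\mathcal S_H\tau\Big)_{m,m'}.$$
The information at $\tau$ in the direction $\psi$ is $\mathcal I_\tau(\psi)=\frac12\operatorname{tr}((\Sigma_\tau^{-1}\Sigma_\psi)^2)$.

Let $\mathcal V$ be the span of the $N^d$ functions $e^{i\langle m,\omega\rangle}-1$ in the complex space $L^2(\mathbb T,F)$, and let $(\pi_i)$ be an orthonormal basis of $\mathcal V$. Then $2\mathcal I_{\tau_0}(\psi)$ is the squared Hilbert–Schmidt norm of the compression to $\mathcal V$ of multiplication by $\mathcal S_H\psi/F$. Dropping the outer projection gives
$$\mathcal I_{\tau_0}(\psi)\le\frac{N^d}2\int_{\mathbb T}\Big(\frac{\mathcal S_H\psi}F\Big)^2\rho_N,\qquad\rho_N=N^{-d}F\sum_i|\pi_i|^2.\tag{18}$$

The function $\rho_N$ is a probability density on $\mathbb T$. We bound it from below with a test polynomial, as is classical for Christoffel functions (see Máté et al., 1991). For every non-zero $\pi\in\mathcal V$,
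$$\sum_i|\pi_i(\omega)|^2\ge|\pi(\omega)|^2\Big/\int_{\mathbb T}|\pi|^2F.$$
Take $\pi(\omega')=q(\omega')\sum_{m\in\mathcal E}e^{i\langle m,\omega'-\omega\rangle}$. Its frequencies lie in $\{1,\dots,N\}^d$ and it vanishes at $0$, so it belongs to $\mathcal V$. We get
$$\rho_N(\omega)\ge(n/N)^d\,G(\omega)/G^{(n)}(\omega),$$
where $G^{(n)}$ is the Fejér mean of order $n$ of the continuous function $G=q^2F$. Thus $\liminf\rho_N(\omega)\ge1$ for $\omega\ne0$. Since $\int_{\mathbb T}\rho_N=1$, Scheffé's argument yields
$$\int_{\mathbb T}|\rho_N-1|\to0.\tag{19}$$

*Step 2: the prior.* Fix $\varepsilon\in(0,1)$ and $0<Q'<Q-\|\tau_0\|_s^2$. Choose an even polynomial $\varrho$ on $\mathbb S$, of some degree $k$, with $0<\varrho\le J^{-1/2}$. Let $v'=\int\varrho^2d\sigma$. By uniform approximation, $v'$ can be made arbitrarily close to $v(H,\tau_0)$.

Define $L$ by $v'k_sL^{2s+d_1}=Q'N^d$. In the rest of this proof, $j$ ranges over the indices with $\varepsilon L\le\ell_j<L$. Put
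$$\lambda_j=\lambda(\ell_j),\qquad w_j=N^{-d}\frac{\lambda_j}{1-\lambda_j},\qquad\tau=\tau_0+\zeta,\qquad\zeta=\varrho\sum_j\vartheta_jY_j.$$
The variables $\vartheta_j/\sqrt{w_j}$ are independent. They have a common $C^1$ density with compact support, mean zero, variance one and Fisher information at most $1+\varepsilon$. Such a density is obtained by smoothly truncating and rescaling the Gaussian density.

The function $\varrho Y_j$ involves only degrees within $k$ of $\ell_j$. Hence, everywhere on the support of the prior,
$$\|\zeta\|\le CL^{-s},\qquad\|\zeta\|_s\le C,\qquad\|\zeta\|_\infty\le CL^{d_1/2-s}\to0,\qquad\langle\tau_0,\zeta\rangle_s=o(1).$$
By (2) and (16),
$$\mathbb E\|\zeta\|_s^2\le(1+o(1))\,v'\sum_jw_j\ell_j^{2s}\le Q'+o(1).$$
Moreover, $\|\zeta\|_s^2$ is a positive quadratic form in the variables $\vartheta_j/\sqrt{w_j}$. Its matrix has trace $O(1)$ and operator norm $O(L^{-d_1})$, so its variance tends to zero. Consequently $(H,\tau)\in\mathcal T$ with prior probability tending to one.

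Given any estimator, let $\tau^\circ$ be its projection on the $L^2$ ball of centre $\tau_0$ and radius $CL^{-s}$ that contains the support of the prior. The maximal risk of the estimator over $\mathcal F$ is at least the Bayes risk of $\tau^\circ$ minus $o(L^{-2s})$.

*Step 3: the Bayes risk.* Let $S_j$ be the derivative in $\vartheta_j$ of the logarithm of the joint density of $(\vartheta,Z^N)$. Integration by parts gives $\mathbb E[(\tau^\circ-\tau)S_j]=\varrho Y_j$. Set $T=\sum_j\lambda_jS_j\varrho Y_j$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\tau^\circ-\tau\|^2\ge\Big(v'\sum_j\lambda_j\Big)^2\Big/\,\mathbb E\|T\|^2.\tag{20}$$

For $x\in\mathbb S$, let $\psi_x=\varrho\sum_j\lambda_jY_j(x)Y_j$. The likelihood and prior parts of the scores are uncorrelated, so
$$\mathbb E\|T\|^2\le\int\varrho(x)^2\,\mathbb E\,\mathcal I_\tau(\psi_x)\,d\sigma(x)+(1+\varepsilon)v'\sum_j\frac{\lambda_j^2}{w_j}.$$
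Since $\|\zeta\|_\infty\to0$, we have $\Sigma_\tau\ge(1-o(1))\Sigma_{\tau_0}$. Therefore $\mathcal I_\tau\le(1+o(1))\mathcal I_{\tau_0}$.

Let $\Lambda=\sum_j\lambda_j^2$. At every point of $\mathbb T\setminus\{0\}$,
$$\int(\mathcal S_H\psi_x)^2d\sigma(x)=\sum_j\lambda_j^2\big(\mathcal S_H(\varrho Y_j)\big)^2\le\mathcal S_H1\cdot\mathcal S_H\Big(\varrho^2\sum_j\lambda_j^2Y_j^2\Big)\le C\Lambda F^2.$$
By (18) and (19),
$$N^{-d}\int\varrho(x)^2\,\mathcal I_{\tau_0}(\psi_x)\,d\sigma(x)\le\int\varrho(x)^2\langle\psi_x,(J+K)\psi_x\rangle\,d\sigma(x)+o(\Lambda).$$

Since $J\varrho^2\le1$, we have $\langle\psi_x,J\psi_x\rangle\le\sum_j\lambda_j^2Y_j(x)^2=\Lambda$. By the Cauchy–Schwarz inequality and (10), the contribution of $K$ is at most
$$C\Lambda^{1/2}\Big(\sum_j\lambda_j^2\|K(\varrho Y_j)\|^2\Big)^{1/2}=o(\Lambda).$$
Using $\lambda_j^2(N^d+1/w_j)=N^d\lambda_j$, we conclude that
$$\mathbb E\|T\|^2\le(1+\varepsilon+o(1))\,v'N^d\sum_j\lambda_j.$$
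By (20) and (16),
$$\mathbb E\|\tau^\circ-\tau\|^2\ge\frac{v'N^{-d}\sum_j\lambda_j}{1+\varepsilon+o(1)}\ge(1-C\varepsilon-o(1))\,\mathcal P(Q',v')N^{-2\alpha},$$
where the last constant $C$ depends only on $s$ and $d$. Let $N\to\infty$, then $\varepsilon\to0$, $v'\to v(H,\tau_0)$ and $Q'\to Q-\|\tau_0\|_s^2$. ∎

*Proof (Theorem 1(ii), lower bound)* Fix $t\in(a,\sqrt Q)$ and let $\delta=c_1N^{-\gamma}$, with $c_1$ small. Set
$$(H_0,\tau_0)=(H_-,\,t),\qquad(H_1,\tau_1)=(H_-+\delta,\,tN^{2\delta}).$$
Both pairs belong to $\mathcal T$ for large $N$. Write $g_i=g_{\tau_i,H_i}$, so that $g_1=(N/|w|)^{2\delta}g_0$.

Let $f_0=g_0$. Outside the cell $N\mathbb T$, let $f_1=g_1$. Inside it, let
$$f_1(w)=g_0(w)+\sum_{k\ne0}(g_0-g_1)(w+2\pi Nk).$$
The sum is non-negative and at most $C\delta N^{-2H_0-d}\le C\delta g_0(w)$. By construction, $f_0$ and $f_1$ have the same periodization modulo $2\pi N\mathbb Z^d$. On the cell,
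$$|f_1-g_1|\le C\delta\big(1+|\log(N/|w|)|\big)(g_0+g_1).$$
For $|w|>A$ in the cell, we have $g_0\asymp g_1$ and $1+|\log(N/|w|)|\le C(N/|w|)^\gamma$. Choosing $c_1$ small, we get
$$|f_1-g_1|\le\tfrac12C_0|w|^{-2H_1-d-\gamma}\qquad(|w|>A).$$
The integral in (4) is $O(\delta\log N)$ for $f_1$.

Add $\frac12C_0|w|^{-2H_1-d-\gamma}\mathbf 1_{\{|w|>A\}}$ to both densities. They now satisfy (4), with non-negative remainders for $|w|>A$, and their periodizations still agree. The corresponding centred Gaussian fields with stationary increments and $Z(0)=0$ thus give the same law to $Z^N$. Hence
$$\mathcal M_N\ge\tfrac14\|\tau_1-\tau_0\|^2\ge t^2\delta^2\log^2N.\qquad∎$$

### A.4 Variable Hurst Functions

*Proof (Proposition 1)* Repeat the computation of Lemma 2 with $g_{\tau,\eta}$ in place of $g_{\tau,H}$. At low frequencies, it requires only that $|w|^{4p}(f+g_{\tau,\eta})$ be integrable on $\{|w|\le A\}$, which holds. The covariance of $N^HV_1$ is then $\mathsf T(G_N)+E$, where $\|E\|_{\rm op}=O(N^{-\gamma})$ and $G_N$ is the periodization of
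$$q(w)^2\,N^{-2(\eta(\arg w)-H)}\,g_{\tau,\eta}(w).$$
This function is bounded by $C(1+|w|)^{-2H-d}$. Hence the $G_N$ are uniformly bounded, and $G_N\to\mathcal A_H\tau^*$ in $L^2$ by dominated convergence.

Likewise, $\mathbb EW_i=(i/N)^{2H}(m(N/i)+O(N^{-\gamma}))$, where
$$m(x)=2c_d\int_{\mathbb S}\tau(\theta)\,x^{-2(\eta(\theta)-H)}\int_0^\infty q(r\theta)^2r^{-2\eta(\theta)-1}dr\,d\sigma(\theta).$$
On $\{\tau>0\}$, the inner integral lies between two positive constants almost everywhere. As $\tau^*\neq0$, the function $m$ has a positive limit at infinity. By dominated convergence again,
$$|m(N)-m(N/2)|\log N\le C\int_{\{\tau>0\}}(\eta-H)(\log N)\,(N/2)^{-2(\eta-H)}d\sigma\to0.$$

The concentration bounds in the proof of Lemma 2 still apply. They give $(\hat H-H)\log N\to0$ in probability. They also show that $\hat U$ differs from the Fejér mean of order $R$ of $G_N$ by a term that tends to zero uniformly, in probability. Hence $\hat U\to\mathcal A_H\tau^*$ in $L^2$, in probability.

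By Lemma 1(a), the estimation error is at most $C\|\hat U-\mathcal A_{\hat H}\tau^*\|$ with probability tending to one. By Lemma 1(b), this quantity tends to zero in probability. ∎
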